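# The Inertial Halpern Method for Nonconvex Proximal Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mamat, Suparatulatorn and Cholamjiak proved that a self-adaptive inertial Halpern algorithm converges strongly to the solution of a convex proximal split feasibility problem nearest to the anchor $u$. We extend this conclusion to nonconvex functions and nonlinear operators in Hilbert spaces. We assume that the sublevel sets satisfy a prox-regularity condition and that the operator has a Lipschitz derivative. We also assume that the residual, divided by the squared distance to the solution set $\Gamma$, tends to infinity near $\Gamma$. Transversality is not required.

Let $\Gamma$ be $r$-prox-regular and $\operatorname{dist}(u,\Gamma)<r$. If the anchoring weights and inertial terms are small, the iterates converge strongly to $P_\Gamma u$ from starting points that are close enough to $\Gamma$ and lie within a fixed distance $D<2r-\operatorname{dist}(u,\Gamma)$ of $u$. Examples show that this radius and the order of the error bound are both sharp. For quasiconvex functions, a bounded linear operator and a demiclosed residual, convergence is global. That case contains the original theorem.

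**Keywords.** Proximal split feasibility problem; Inertial method; Prox-regular set; Best approximation; Strong convergence

**MSC.** 47J25; 49J53; 65K10; 90C26

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $f:H_1\to\mathbb R\cup\{+\infty\}$ and $g:H_2\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous, and $A:H_1\to H_2$ is Fréchet differentiable. The *proximal split feasibility problem* asks for a point of
$$\Gamma=\{x\in\arg\min f:\ A(x)\in\arg\min g\},\tag{1.1}$$
which we assume to be nonempty. For indicator functions of closed sets $C$ and $Q$, it becomes the *split feasibility problem*
$$\text{find } x\in C \text{ with } A(x)\in Q.\tag{1.2}$$

Suppose first that $f,g$ are convex and $A$ is bounded and linear. Following López et al. [10], Moudafi and Thakur [13] gave a step size that does not involve $\|A\|$, and Shehu and Iyiola [20] added inertia. Mamat, Suparatulatorn and Cholamjiak [12] then anchored the iteration at a point $u$:
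$$\begin{cases}
y_n=x_n+\beta_n(x_n-x_{n-1}),\\[2pt]
z_n=y_n-\rho_n\dfrac{\|y_n-p_n\|^2+\|Ay_n-q_n\|^2}{2\|v_n\|^2}\,v_n,\\[6pt]
x_{n+1}=\alpha_nu+(1-\alpha_n)z_n.
\end{cases}\tag{1.3}$$
Here $p_n=\operatorname{prox}_{\lambda f}y_n$, $q_n=\operatorname{prox}_{\lambda g}Ay_n$ and $v_n=y_n-p_n+A^*(Ay_n-q_n)$. Their Theorem 3.2 gives $x_n\to P_\Gamma u$ when $\alpha_n\in(0,1)$, $0\le\beta_n\le\beta<1$ and

- **(C1)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C2)** $\sigma\le\rho_n\le4-\sigma$ for some $\sigma>0$;
- **(C3)** $\beta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

They define $\Gamma$ by a minimization problem, but their proof uses the description (1.1).

**Remark 1.1.** Convexity ensures that the step from $y_n$ to $z_n$ does not increase the distance to any solution. For curved sets this can fail for distant solutions, including $P_\Gamma u$. The resulting error need not be small relative to the vanishing weight $\alpha_n$.

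Related work allows demicontractive mappings [4], avoids conditions such as (C3) [15], treats accelerated Tikhonov schemes [18], or projects onto the Kuhn–Tucker set of a monotone inclusion [1]. The solution set is convex in all these results.

For nonconvex data, the papers [13, 19] treat a linear $A$ when one of the two functions is prox-regular. The methods of [8, 23] find stationary points of merit functions for nonconvex sets or nonlinear operators. Projection methods converge locally to *some* feasible point [9, 14]. On nontangential manifolds, the limit of alternating projections started at $u$ is within $o(\operatorname{dist}(u,\Gamma))$ of the nearest point [2]. We know of no earlier theorem identifying the limit of an iteration like (1.3) as the exact nearest point of a nonconvex solution set.

We prove such a theorem without changing (1.3), except that $A^*$ becomes $A'(y_n)^*$.

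1. Theorem 3.2 assumes bounded curvature, an error bound of better than quadratic order, and a finite critical set with a Palais–Smale property. For a start near $\Gamma$ and small anchoring and inertial terms, it gives strong convergence to a critical point of $\|\cdot-u\|$ on $\Gamma$. By Corollary 3.3, the limit is $P_\Gamma u$ within the radius $2r-\operatorname{dist}(u,\Gamma)$ when $\Gamma$ is $r$-prox-regular.
2. Theorem 3.7 gives global convergence for quasiconvex functions and linear $A$ under a demiclosedness condition. It contains [12, Theorem 3.2].
3. Section 4 shows that the radius and the order of the error bound cannot be improved.

The proof groups the iterations into blocks adapted to the current distance from $\Gamma$. The sum of the corrections in a block is almost normal to $\Gamma$, and the curvature error is estimated only once for that sum.

Several ingredients come from earlier work. A Moreau envelope serves as a Lyapunov function, as in Davis and Drusvyatskiy [5]. Local estimates for Polyak-type steps appear in [6], and curvature is balanced against the order of contact in [14]. The last part of the argument follows the pattern of the limit set theorems in [3].

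## 2. Preliminaries and Lemmas

Let $S$ be a nonempty closed subset of a real Hilbert space. We write $P_Sx$ for the set of nearest points to $x$, identified with its element when it is a singleton. The proximal normal cone at $w\in S$ is
$$N_S(w)=\{c(x-w):c\ge0,\ w\in P_Sx\}.$$
The set $S$ is *$r$-prox-regular* if
$$\langle\nu,w'-w\rangle\le\frac{\|\nu\|}{2r}\|w'-w\|^2\qquad(w,w'\in S,\ \nu\in N_S(w)).\tag{2.1}$$
In that case every point at distance less than $r$ from $S$ has a unique nearest point [16].

We use a localized form of weak convexity of sets (compare [21]). For $\kappa\ge0$ and $V\subset S$, call $S$ *$\kappa$-convex along $V$* if
$$\operatorname{dist}\big((1-\vartheta)w+\vartheta w',S\big)\le\kappa\,\vartheta(1-\vartheta)\|w-w'\|^2\tag{2.2}$$
for all $w\in V$, $w'\in S$ and $\vartheta\in[0,1]$. We omit "along $V$" when $V=S$.

Closed convex sets are $0$-convex. The epigraph of a continuous function $\chi$ is $\kappa$-convex if $\chi+\kappa\|\cdot\|^2$ is convex. The left side of (2.2) never exceeds $2\vartheta(1-\vartheta)\|w-w'\|$, so (2.2) is automatic when $\kappa\|w-w'\|\ge2$.

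**Lemma 2.1.** *Let $S$ be $\kappa$-convex along $V$.*

(i) *If $w,w'\in S$, at least one of them lies in $V$, and $\nu\in N_S(w)$, then*
$$\langle\nu,w'-w\rangle\le\kappa\|\nu\|\|w'-w\|^2.$$

(ii) *Let $t=\operatorname{dist}(x,S)$ satisfy $2\kappa t<1$. If, for some $\varepsilon>0$, all points of $S$ within distance $t+\varepsilon$ of $x$ lie in $V$, then $x$ has a unique nearest point in $S$.*

*Proof.* (i) We may assume $\nu=x-w\ne0$ with $w\in P_Sx$. By (2.2),
$$\|\nu\|\le\|\nu-\vartheta(w'-w)\|+\kappa\vartheta\|w'-w\|^2.$$
Subtract $\|\nu\|$, divide by $\vartheta$ and let $\vartheta\downarrow0$.

(ii) Assume $t>0$. Let $\{w_i\}$ be a minimizing sequence, and put $m=(w_i+w_j)/2$ and $\Delta=\|w_i-w_j\|$. As $i,j\to\infty$, we have $\|x-m\|^2=t^2-\Delta^2/4+o(1)$. Hence
$$t\le\|x-m\|+\frac\kappa4\Delta^2\le t-\Big(\frac1{8t}-\frac\kappa4\Big)\Delta^2+o(1).$$
Every minimizing sequence is therefore Cauchy. □

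**Lemma 2.2.** *Let $S$ be $r$-prox-regular.*

(i) *The set $S$ is $(2/r)$-convex.*

(ii) *Let $\operatorname{dist}(u,S)<R<2r-\operatorname{dist}(u,S)$. If $w_k\in S$, $\|w_k-u\|\le R$ and $\operatorname{dist}(u-w_k,N_S(w_k))\to0$, then $w_k\to P_Su$.*

*Proof.* (i) It suffices to consider $\Delta=\|w-w'\|\le r$. Put $x=(1-\vartheta)w+\vartheta w'$ and $\nu=x-P_Sx$, so that $\|\nu\|\le r/2$. Apply (2.1) at $P_Sx$ to $w$ and $w'$, and average. This gives
$$2r\|\nu\|\le\|\nu\|^2+\vartheta(1-\vartheta)\Delta^2,$$
and so $\|\nu\|\le\vartheta(1-\vartheta)\Delta^2/r$.

(ii) Let $x^*=P_Su$ and choose $\zeta_k\to0$ with $u-w_k+\zeta_k\in N_S(w_k)$. Adding the inequalities (2.1) at $w_k$ and at $x^*$ yields
$$\Big(1-\frac{R+\operatorname{dist}(u,S)+\|\zeta_k\|}{2r}\Big)\|w_k-x^*\|\le\|\zeta_k\|.\qquad\square$$

**Lemma 2.3** ([22]). *Let $\xi_n\ge0$ satisfy $\xi_{n+1}\le(1-\alpha_n)\xi_n+\alpha_n\gamma_n$ for large $n$, where $\alpha_n\in(0,1)$, $\sum_n\alpha_n=\infty$ and $\limsup_n\gamma_n\le0$. Then $\xi_n\to0$.*

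## 3. Main Results

Fix $\lambda>0$. We assume that
$$\operatorname{prox}_{\lambda f}y=\arg\min_x\Big\{f(x)+\frac1{2\lambda}\|x-y\|^2\Big\}$$
and $\operatorname{prox}_{\lambda g}$ have nonempty values. Since $f$ and $g$ are bounded below, this holds whenever they are weakly lower semicontinuous, and in particular in finite dimensions.

**Algorithm 3.1.** *Choose $x_0,x_1,u\in H_1$. For $n\ge1$, take $\alpha_n\in(0,1)$, $\beta_n\ge0$ and $\rho_n\in(0,4)$. Put $y_n=x_n+\beta_n(x_n-x_{n-1})$, select any $p_n\in\operatorname{prox}_{\lambda f}y_n$ and $q_n\in\operatorname{prox}_{\lambda g}A(y_n)$, and compute*
$$\begin{cases}
\phi_n=\big(\|y_n-p_n\|^2+\|A(y_n)-q_n\|^2\big)^{1/2},\\
v_n=y_n-p_n+A'(y_n)^*(A(y_n)-q_n),\\
z_n=y_n-\tau_nv_n,\qquad \tau_n=\rho_n\phi_n^2/(2\|v_n\|^2),\\
x_{n+1}=\alpha_nu+(1-\alpha_n)z_n.
\end{cases}\tag{3.1}$$
*If $v_n=0$, set $z_n=y_n$.*

Write $d(y)=\operatorname{dist}(y,\Gamma)$ and $e_n=\|y_n-x_n\|$. For an arbitrary $y$, let $\phi(y)$ be the residual in the first line of (3.1). Conditions on $\phi$ refer to every choice of the proximal points. For $w\in\Gamma$ put
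$$\mu(w)=\operatorname{dist}(u-w,N_\Gamma(w)),$$
and call $w$ *critical* if $\mu(w)=0$.

Fix $R>0$, and let $\mathbb B=\{y:\|y-u\|\le R\}$ and $\Gamma_0=\Gamma\cap\mathbb B$. Our hypotheses are as follows.

- **(H1)** The sets $\Gamma$ and $\{f\le c\}$, $c\ge\min f$, are $\kappa$-convex along $\Gamma_0$. The sets $\{g\le c\}$, $c\ge\min g$, are $\kappa$-convex along $A(\Gamma_0)$.
- **(H2)** On $\mathbb B$, the derivative $A'$ is $L_1$-Lipschitz and $\|A'\|\le L_0$.
- **(H3)** There are $\delta_0>0$ and a nondecreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)/t^2\to\infty$ as $t\downarrow0$, such that $\phi(y)\ge\omega(d(y))$ whenever $y\in\mathbb B$ and $0<d(y)\le\delta_0$.
- **(H4)** The set $Z$ of critical points in $\Gamma_0$ is finite and lies in the interior of $\mathbb B$. Moreover, $w_k\in\Gamma_0$ and $\mu(w_k)\to0$ imply $\operatorname{dist}(w_k,Z)\to0$.

For example, (H3) holds under any Hölder error bound $d\le c\,\phi^\theta$ with $\theta>1/2$.

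With $\sigma$ as in (C2), set
$$L=\sqrt{1+L_0^2},\qquad K=4\kappa L^2+\frac{L_1}2,\qquad c_0=\frac{\sigma^2}{8L^2}.$$
By (H3), we can fix $\delta_1>0$ such that
$$2\delta_1\le\delta_0,\qquad4\kappa\delta_1\le1,\qquad32Kt^2\le\sigma\omega(t/2)\quad(0<t\le\delta_1).\tag{3.2}$$

**Theorem 3.2.** *Assume (H1)–(H4), and fix $\sigma$, $\delta_1$ and $0<D<R$. There is $\bar\alpha>0$ with the following property. Suppose that (C1)–(C3) hold, that*
$$\alpha_n\le\bar\alpha,\qquad e_n\le\bar\alpha\,\alpha_n\qquad(n\ge1),\tag{3.3}$$
*and that*
$$d(y_1)\le\delta_1,\qquad\|y_1-u\|+6d(y_1)\le D.\tag{3.4}$$
*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to a point of $Z$. If $Z$ is a singleton, the limit is $P_\Gamma u$.*

**Corollary 3.3.** *Assume (H1)–(H3) and (C1)–(C3).*

(i) *Suppose that $\Gamma$ is $r$-prox-regular and $d(u)<R<2r-d(u)$. Then (H4) holds with $Z=\{P_\Gamma u\}$, so (3.3) and (3.4) imply $x_n\to P_\Gamma u$. The start $x_0=x_1=u$ is allowed if $d(u)\le\delta_1$ and $6d(u)\le D$.*

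(ii) *Suppose that (H4) holds, but do not assume (3.3) or (3.4). If a subsequence satisfies $d(x_{n_k})\to0$ and $\sup_k\|x_{n_k}-u\|<R$, then the whole sequence converges strongly to a point of $Z$.*

Part (i) follows from Lemma 2.2(ii). For part (ii), choose $D$ strictly between the supremum and $R$, and apply the theorem from a sufficiently late index $n_k$.

The proof of the theorem needs three lemmas. They use (H1)–(H3), (C1) and (C2).

**Lemma 3.4.** *If $y_n\in\mathbb B$, $w\in\Gamma_0$ and $8K\|y_n-w\|^2\le\sigma\phi_n$, then*
$$\|y_n-w\|^2-\|z_n-w\|^2\ge\max\Big\{c_0\phi_n^2,\ \frac\sigma8\|z_n-y_n\|^2\Big\}.\tag{3.5}$$
*Also, $z_n=y_n$ whenever $y_n\in\Gamma$. This lemma does not use (H3).*

*Proof.* We omit the index $n$. The point $p$ is a nearest point to $y$ in $\{f\le f(p)\}$, and this set contains $\Gamma$. Likewise, $q$ is a nearest point to $A(y)$ in $\{g\le g(q)\}$, which contains $A(\Gamma)$. In particular, $\phi=0$ and $z=y$ if $y\in\Gamma$.

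We also obtain $\|w-p\|\le2\|y-w\|$ and $\|A(w)-q\|\le2L_0\|y-w\|$. Lemma 2.1(i) therefore gives
$$\begin{aligned}
\langle y-p,y-w\rangle&\ge\|y-p\|^2-4\kappa\phi\|y-w\|^2,\\
\langle A(y)-q,A(y)-A(w)\rangle&\ge\|A(y)-q\|^2-4\kappa L_0^2\phi\|y-w\|^2.
\end{aligned}$$
By (H2), $\|A(y)-A(w)-A'(y)(y-w)\|\le\frac{L_1}2\|y-w\|^2$. Consequently,
$$\langle v,y-w\rangle\ge\phi^2-K\phi\|y-w\|^2\ge(1-\sigma/8)\phi^2.$$
The case $\phi=0$ is trivial. Otherwise $v\neq0$, and
$$\|y-w\|^2-\|z-w\|^2=2\tau\langle v,y-w\rangle-\frac\rho2\tau\phi^2\ge\frac\sigma4\tau\phi^2.$$
Since $\|v\|\le L\phi$, we have $\tau\ge\sigma/(2L^2)$. Moreover, $\|z-y\|^2\le2\tau\phi^2$. These two bounds give (3.5). □

We now define the blocks. Put
$$b_k=y_{k+1}-z_k=\alpha_k(u-z_k)+(y_{k+1}-x_{k+1}),\qquad a_k=R\alpha_k+e_{k+1}.$$
Then $\|b_k\|\le a_k$ whenever $z_k\in\mathbb B$.

Let $m_1=1$. Given $m_j$, put $Y_j=y_{m_j}$ and $t_j=d(Y_j)$. Let $m_{j+1}$ be the first $n>m_j$ for which
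$$d(y_n)\le t_j/2\qquad\text{or}\qquad\sum_{k=m_j}^{n-1}a_k\ge t_j.\tag{3.6}$$
Such an index exists by (C1). With $k$ ranging over $m_j\le k<m_{j+1}$, define
$$h_j=\sum\alpha_k,\quad E_j=\sum e_{k+1},\quad\Lambda_j=\sum a_k,\quad\bar a_j=\max a_k,\quad F_j=\sum(z_k-y_k).$$
Thus $\Lambda_j=Rh_j+E_j\le t_j+\bar a_j$.

**Lemma 3.5.** *Suppose that $t:=t_j\le\delta_1$ and $\|Y_j-u\|+3t<R$. Then $w_0=P_\Gamma Y_j$ exists and the following hold.*

(i) *For $m_j\le k<m_{j+1}$, both $y_k$ and $z_k$ lie within $3t$ of $Y_j$. Moreover, $\|F_j\|\le4t$ and $\|Y_{j+1}-Y_j\|\le3t+\bar a_j$.*

(ii) *We have $t_{j+1}\le t+\Lambda_j$ and $t\le3\Lambda_j+2(t-t_{j+1})$.*

(iii) *If $t>0$ and $\bar a_j<c_0\omega(t/2)^2/(5t)$, then $t_{j+1}\le t/2$.*

(iv) *If $t>0$, $T\ge1$ and $8K(T+1)^2t^2\le\sigma\omega(t/2)$, then*
$$\langle F_j,w_0-w\rangle\le\tfrac52t^2\qquad\text{for all }w\in\Gamma_0\text{ with }\|w-Y_j\|\le Tt.$$

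*Proof.* Lemma 2.1(ii) provides $w_0$. If $t=0$, the block has one step and $F_j=0$, so the claims are immediate.

Let $t>0$, $m=m_j$ and $n=m_{j+1}$. For $m\le k<n$, we have $d(y_k)\ge t/2$ and $\sum_{i=m}^{k-1}a_i<t$. We claim that
$$\|y_k-w_0\|\le t+\sum_{i=m}^{k-1}a_i\qquad(m\le k\le n).\tag{3.7}$$
This is clear for $k=m$. Suppose it holds for some $k<n$. Then $\|y_k-w_0\|\le2t$, so $y_k\in\mathbb B$ and $\phi_k\ge\omega(t/2)$. By (3.2) and Lemma 3.4,
$$\Delta_k:=\|y_k-w_0\|^2-\|z_k-w_0\|^2\ge c_0\omega(t/2)^2.$$
Thus $z_k\in\mathbb B$ and $\|b_k\|\le a_k$, which proves (3.7) for $k+1$.

Part (i) follows, using $F_j=z_{n-1}-y_m-\sum_{k=m}^{n-2}b_k$. The first inequality of (ii) follows from (3.7) with $k=n$. The second is clear if $t_{j+1}\le t/2$. Otherwise $\Lambda_j\ge t$, and it follows from the first.

Telescoping gives
$$\sum_{k=m}^{n-1}\Delta_k\le t^2+\sum_{k=m}^{n-2}\big(\|y_{k+1}-w_0\|^2-\|z_k-w_0\|^2\big)\le t^2+4t\sum_{k=m}^{n-2}a_k\le5t^2.\tag{3.8}$$
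Hence $(n-m)c_0\omega(t/2)^2\le5t^2$. Under the assumption of (iii), we get $\Lambda_j\le(n-m)\bar a_j<t$. The block must then end by the first alternative in (3.6).

For (iv), the same induction shows that $\|z_k-w\|\le\|y_k-w\|\le(T+1)t$ throughout the block. Therefore
$$2\langle z_k-y_k,w_0-w\rangle=\Delta_k-\big(\|y_k-w\|^2-\|z_k-w\|^2\big)\le\Delta_k.$$
Sum over $k$ and use (3.8). □

For $\varepsilon>0$, put $\mu_\varepsilon(y)=\inf\{\mu(w):w\in\Gamma_0,\ \|w-y\|\le\varepsilon\}$. Let $M_0=13(R+1)$.

**Lemma 3.6.** *Given $\gamma,\varepsilon>0$, there is $\delta\in(0,\delta_1]$ with the following property. Let $i\le l$. Suppose that $t_j\le\delta$ and $\|Y_j-u\|\le R-\gamma$ for $i\le j<l$. Suppose also that $\alpha_k\le\delta$ and $e_k\le\delta\alpha_k$ for $k\ge m_i$. Then*
$$\|Y_l-Y_i\|\le\varepsilon+M_0\sum_{j=i}^{l-1}h_j\tag{3.9}$$
*and*
$$\tfrac12\|Y_l-u\|^2\le\tfrac12\|Y_i-u\|^2+\varepsilon-\sum_{j=i}^{l-1}h_j\big(\mu_\varepsilon(Y_j)^2-\varepsilon\big).\tag{3.10}$$

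*Proof.* Assume $i<l$. In this proof, $M$ denotes constants depending only on $R$ and $\kappa$. Take $s\in(0,1]$ with
$$4\kappa Rs<1,\qquad3Rs<\min\{\gamma,\varepsilon\},$$
and put $T=1+1/s$. By (H3), we can choose $\delta\le\min\{\delta_1,s^2,Rs\}$ such that $(R+T+4)\delta<\gamma$ and
$$8K(T+1)^2t^2\le\sigma\omega(t/2)\qquad(0<t\le\delta).$$
Lemma 3.5 then applies to each block under consideration. Also $\bar a_j\le(R+1)\delta$ and $\Lambda_j\le Ms^2$. In particular, $Y_l\in\mathbb B$ and $t_l\le Ms^2$.

Writing $\bar y=(y+su)/(1+s)$, define
$$W(y)=\inf_{w\in\Gamma}\Big\{\frac12\|w-u\|^2+\frac1{2s}\|y-w\|^2\Big\}=\frac{1+s}{2s}d(\bar y)^2+\frac{\|y-u\|^2}{2(1+s)}.$$
Since $\|\bar y-y\|\le Rs$ on $\mathbb B$,
$$\big|W(Y_j)-\tfrac12\|Y_j-u\|^2\big|\le Ms\qquad(i\le j\le l).\tag{3.11}$$

Fix $i\le j<l$, and write $y=Y_j$, $t=t_j$ and $w_0=P_\Gamma y$. We have $d(\bar y)\le2Rs$. By Lemma 2.1(ii), the infimum defining $W(y)$ is attained at $w=P_\Gamma\bar y\in\Gamma_0$. Put
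$$G=\frac{y-w}s,\qquad\nu=u-w+G=\frac{1+s}s(\bar y-w),\qquad\Delta=\|w-w_0\|.$$
Then $\nu\in N_\Gamma(w)$, and
$$\|G\|\le3R,\qquad\|\nu\|\le4R,\qquad\Delta\le4Rs,\qquad\|G\|\ge\mu(w)\ge\mu_\varepsilon(y).$$
Testing $W(Y_{j+1})$ with $w$ gives
$$W(Y_{j+1})-W(Y_j)\le\Big\langle G,\sum b_k\Big\rangle+\langle G,F_j\rangle+\frac1{2s}\|Y_{j+1}-Y_j\|^2.\tag{3.12}$$
We estimate the three terms in turn.

*The anchoring term.* By Lemma 2.1(i),
$$\langle G,\nu\rangle=\frac{\langle\nu,y-w_0\rangle+\langle\nu,w_0-w\rangle}s\le\frac{4R}s(t+\kappa\Delta^2)\le Ms.$$
Since $u-y=\nu-(1+s)G$ and $\|z_k-y\|\le3t$, it follows that
$$\Big\langle G,\sum b_k\Big\rangle\le h_j\big(-\|G\|^2+Ms\big)+3RE_j.$$

*The corrections.* We claim that
$$\langle F_j,w_0-w\rangle\le Ms^2t.\tag{3.13}$$
We may assume $t,\Delta>0$. Let $\vartheta=\min\{1,t/(2s\Delta)\}$. By (2.2), there is $w'\in\Gamma$ with
$$\|w'-w_0-\vartheta(w-w_0)\|\le\kappa\vartheta\Delta^2.$$
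As $\kappa\Delta\le1$, we have $\|w'-y\|\le t+2\vartheta\Delta\le Tt$. In particular, $w'\in\Gamma_0$. Parts (i) and (iv) of Lemma 3.5 give
$$\vartheta\langle F_j,w_0-w\rangle\le\tfrac52t^2+4\kappa t\vartheta\Delta^2.$$
Using $1/\vartheta\le1+2s\Delta/t$, we obtain
$$\langle F_j,w_0-w\rangle\le\tfrac52t^2+5st\Delta+4\kappa t\Delta^2,$$
which proves (3.13). Since also $\langle F_j,y-w_0\rangle\le4t^2$, we conclude that $\langle G,F_j\rangle\le Mst$.

*The quadratic term.* We have $\|Y_{j+1}-Y_j\|\le4t+\Lambda_j\le Ms^2$. The last term of (3.12) is therefore at most $Ms(t+\Lambda_j)$.

Together, these estimates give
$$W(Y_{j+1})-W(Y_j)\le-h_j\mu_\varepsilon(Y_j)^2+Ms(t_j+h_j)+ME_j.\tag{3.14}$$
Let $h=\sum_{j=i}^{l-1}h_j$. The assumption on $e_k$ and Lemma 3.5(ii) yield
$$\sum E_j\le\delta(h+\delta),\qquad\sum t_j\le3\sum\Lambda_j+2t_i\le3(R+1)h+5\delta.$$
Hence $\|Y_l-Y_i\|\le M_0h+21\delta$. Summing (3.14) and using (3.11), we also get
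$$\tfrac12\|Y_l-u\|^2\le\tfrac12\|Y_i-u\|^2+Ms(1+h)-\sum h_j\mu_\varepsilon(Y_j)^2.$$
Both assertions follow if $s$ was chosen so that $Ms\le\varepsilon$ and $21s^2\le\varepsilon$. □

***Proof of Theorem 3.2.*** Increasing $D$ if necessary, we may assume that $\|w-u\|<D$ for every $w\in Z$. Put $\gamma=(R-D)/4$.

**Step 1: The iterates remain in the region of the hypotheses.** By (H4), there is $\mu_0>0$ such that $\mu(w)\ge\mu_0$ whenever $w\in\Gamma_0$ and $\|w-u\|\ge D$. Let $\varepsilon=\min\{\gamma,\gamma^2,\mu_0^2\}$, and take $\delta\le\min\{1,\gamma/8\}$ as in Lemma 3.6.

Choose a positive integer $J$ with $2^{-J}\delta_1\le\delta$, and choose $\eta>0$ with
$$\eta\le\frac\delta3,\qquad J\eta\le\gamma,\qquad\eta<\frac{c_0\omega(\delta/6)^2}{5\delta_1}.$$
Set $\bar\alpha=\eta/(R+1)$. By (3.3), $a_k\le\eta$ for all $k$. Every block to which Lemma 3.5 applies therefore satisfies
$$t_j\ge\delta/3\ \Rightarrow\ t_{j+1}\le t_j/2,\qquad\quad t_j<\delta/3\ \Rightarrow\ t_{j+1}\le2t_j+\eta\le\delta.\tag{3.15}$$

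As long as $t_j>\delta$, Lemma 3.5(i) and (3.15) give
$$\|Y_{j+1}-u\|+6t_{j+1}\le\|Y_j-u\|+6t_j+\eta.$$
By (3.4) and induction, Lemma 3.5 applies throughout this initial phase. After at most $J$ blocks, we reach an index $j_0$ with $t_{j_0}\le\delta$ and $\|Y_{j_0}-u\|\le D+\gamma$.

Suppose that there is a first $l>j_0$ with $\|Y_l-u\|>D+3\gamma$. For $j_0\le j<l$, we have $t_j\le\delta$ and $\|Y_{j+1}-Y_j\|\le4\delta\le\gamma/2$. Hence there is $i\in(j_0,l)$ such that $\|Y_i-u\|\le D+5\gamma/2$ and $\|Y_j-u\|>D+2\gamma$ for $i\le j\le l$.

For these indices, $\mu_\varepsilon(Y_j)^2\ge\mu_0^2\ge\varepsilon$. So (3.10) yields
$$\tfrac12(D+3\gamma)^2\le\tfrac12(D+5\gamma/2)^2+\gamma^2,$$
which is false. Thus $t_j\le\delta$ and $\|Y_j-u\|\le R-\gamma$ for all $j\ge j_0$.

**Step 2: The distance to $\Gamma$ tends to zero.** Since $a_k\to0$, the implications (3.15) hold for large $j$ with any fixed smaller positive number in place of $\delta$. Therefore $t_j\to0$ and $\|Y_{j+1}-Y_j\|\to0$. By (C1) and (C3), for every $\varepsilon>0$ the estimates (3.9) and (3.10) hold for all sufficiently large $i$ and all $l\ge i$.

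**Step 3: The sequence converges.** For $\varrho>0$, put
$$\psi(\varrho)=\min\big\{1,\ \inf\{\mu(w)^2:w\in\Gamma_0,\ \operatorname{dist}(w,Z)\ge\varrho/2\}\big\}.$$
This function is nondecreasing, and it is positive by (H4). If $\varepsilon\le\frac12\min\{\varrho,\psi(\varrho)\}$, then
$$\operatorname{dist}(y,Z)\ge\varrho\quad\Longrightarrow\quad\mu_\varepsilon(y)^2-\varepsilon\ge\psi(\varrho)/2.\tag{3.16}$$
Since $\sum_jh_j=\infty$, the inequalities (3.10) and (3.16) force $\liminf_j\operatorname{dist}(Y_j,Z)=0$. The set $Z'$ of points of $Z$ that are strong cluster points of $\{Y_j\}$ is therefore nonempty. Choose $\bar x\in Z'$ closest to $u$.

Suppose that $Y_j\not\to\bar x$. Choose $\varrho>0$ such that $\|Y_j-\bar x\|>3\varrho$ infinitely often and every other point of $Z$ is farther than $4\varrho$ from $\bar x$. Let $\varrho'\in(0,\varrho)$ be so small that the $Y_j$ eventually avoid the $\varrho'$-neighbourhood of $Z\setminus Z'$. Put $\varepsilon=\frac12\min\{\varrho',\psi(\varrho')\}$. We consider only indices so large that this avoidance holds, Step 2 applies, and $\|Y_{j+1}-Y_j\|\le\varepsilon$.

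Start from an index at which $\|Y_j-\bar x\|<\varrho'$, and define the following indices:

- $l'$ is the first later index with $\|Y_{l'}-\bar x\|>3\varrho$;
- $i-1$ is the last index before $l'$ with $\|Y_{i-1}-\bar x\|<\varrho'$;
- $i'-1$ is the last index before $l'$ with $\|Y_{i'-1}-\bar x\|<\varrho$;
- $l$ is the first index at least $l'$ with $\operatorname{dist}(Y_l,Z)<\varrho'$.

Then $i\le i'\le l'\le l$. We have $\operatorname{dist}(Y_j,Z)\ge\varrho'$ for $i\le j<l$, and $\operatorname{dist}(Y_j,Z)\ge\varrho$ for $i'\le j<l'$.

Since $\|Y_{l'}-Y_{i'}\|\ge2\varrho-\varepsilon$, inequality (3.9) gives $\sum_{j=i'}^{l'-1}h_j\ge\varrho/M_0$. By (3.10) and (3.16),
$$\tfrac12\|Y_l-u\|^2\le\tfrac12\|Y_i-u\|^2+\varepsilon-\frac{\varrho\,\psi(\varrho)}{2M_0}.$$
On the other hand, $\|Y_i-\bar x\|\le2\varrho'$, and $Y_l$ lies within $\varrho'$ of a point of $Z'$. The function $\frac12\|\cdot-u\|^2$ is $R$-Lipschitz on $\mathbb B$. By the choice of $\bar x$,
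$$\frac{\varrho\,\psi(\varrho)}{2M_0}\le(3R+1)\varrho'.$$
This is impossible for small $\varrho'$. Hence $Y_j\to\bar x$. Lemma 3.5(i) and $e_n\to0$ now give $x_n\to\bar x$.

**Step 4: Identification of the limit.** Suppose that $Z=\{\bar x\}$, and let $w_k\in\Gamma$ satisfy $\|w_k-u\|\to d(u)$. Note that $d(u)<D$. Fix $s$ as in the proof of Lemma 3.6. For large $k$, the infimum defining $W(w_k)$ is attained at some $\hat w_k\in\Gamma_0$, and
$$\frac1{2s}\|w_k-\hat w_k\|^2\le\frac12\|w_k-u\|^2-\frac12d(u)^2\to0.$$
Thus $\mu(\hat w_k)\le\|w_k-\hat w_k\|/s\to0$, and (H4) gives $w_k\to\bar x$. Every minimizing sequence converges to $\bar x$, so $\bar x=P_\Gamma u$. □

When the curvature vanishes, Lemma 3.4 applies to every solution. The classical argument of [10, 11, 22] then gives a global result.

**Theorem 3.7.** *Let $f,g$ be quasiconvex and let $A$ be bounded and linear. Assume that*
$$y^k\rightharpoonup y,\quad\phi(y^k)\to0\quad\Longrightarrow\quad y\in\Gamma.\tag{3.17}$$
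*Under (C1)–(C3), Algorithm 3.1 converges strongly to $P_\Gamma u$ for all $x_0,x_1,u$.*

*Proof.* The set $\Gamma$ is closed and convex, and Lemma 3.4 holds with $K=0$ for every $R$. Put $x^*=P_\Gamma u$. The inequality
$$\|x_{n+1}-x^*\|\le(1-\alpha_n)\|x_n-x^*\|+\alpha_n\big(\|u-x^*\|+e_n/\alpha_n\big)$$
shows that the iterates are bounded. Let $\Delta_n=\|y_n-x^*\|^2-\|z_n-x^*\|^2\ge0$. For large $n$,
$$\begin{aligned}
\|x_{n+1}-x^*\|^2&\le(1-\alpha_n)\|z_n-x^*\|^2+2\alpha_n\langle u-x^*,x_{n+1}-x^*\rangle\\
&\le(1-\alpha_n)\|x_n-x^*\|^2+\alpha_n(\gamma_n+o(1)),
\end{aligned}$$
where $\gamma_n=2\langle u-x^*,z_n-x^*\rangle-\Delta_n/(2\alpha_n)$.

Along any subsequence with $\gamma_n\ge0$, we have $\Delta_n\to0$. By (3.5) and (3.17), all weak cluster points of $z_n$ along that subsequence lie in $\Gamma$. The projection inequality then gives $\limsup_n\gamma_n\le0$, and Lemma 2.3 applies. □

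For convex $f$ and $g$, condition (3.17) follows from the demiclosedness principle for nonexpansive mappings. Thus Theorem 3.7 contains [12, Theorem 3.2].

**Remark 3.8.** The hypotheses of Theorem 3.2 simplify in the following cases.

(a) In finite dimensions, the sequential condition in (H4) is automatic. The inequality of Lemma 2.1(i) characterizes $N_\Gamma(w)$ for $w\in\Gamma_0$, so the normal cone has closed graph over this compact set. If $\Gamma$ is semialgebraic, there are only finitely many critical points for almost every $u$ [7].

(b) If $\omega(t)=ct$, the requirement on $\Gamma$ in (H1) follows from the other requirements, on any smaller ball and with a larger $\kappa$. Indeed, a point $y=(1-\vartheta)w+\vartheta w'$ of a short chord satisfies
$$c\,d(y)\le\operatorname{dist}(y,\arg\min f)+\operatorname{dist}(A(y),\arg\min g)\le\Big(\kappa L^2+\frac{L_1}2\Big)\vartheta(1-\vartheta)\|w-w'\|^2.$$

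(c) Consider (1.2) in finite dimensions, with $r$-prox-regular sets $C,Q$ and $A$ of class $C^2$. Suppose that, at every $w\in\Gamma$, the conditions $\nu\in N_Q(A(w))$ and $-A'(w)^*\nu\in N_C(w)$ imply $\nu=0$. Metric regularity [17, Chapter 9] and compactness give a linear error bound near bounded parts of $\Gamma$. Hence (H1)–(H3) hold for every $R$.

## 4. Examples

In all three examples, $A=I$ and $f,g$ are the indicator functions of $C,Q$. Thus $\phi(y)^2=\operatorname{dist}(y,C)^2+\operatorname{dist}(y,Q)^2$.

**Example 4.1 (a nonconvex tangential intersection).** In $\mathbb R^2\times\mathbb R$, let
$$C=\{(\xi,b):b=0\},\qquad Q=\{(\xi,b):b\ge\chi(\xi)\},\qquad\chi(\xi)=\big|\|\xi\|^2-1\big|^{3/2}.$$
The function $\chi+\frac32\|\cdot\|^2$ is a convex nondecreasing function of $\|\xi\|^2$, so $Q$ is $\frac32$-convex. The set $\Gamma$ is the unit circle, and (H1) holds with $\kappa=2$.

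On bounded sets, $\chi$ is Lipschitz, so for $y=(\xi,b)$ and some constant $M$,
$$\big|\|\xi\|-1\big|^{3/2}\le\chi(\xi)\le|b|+M\operatorname{dist}(y,Q).$$
Thus (H3) holds with $\omega(t)=ct^{3/2}$.

For $u=(\xi_u,b_u)$ with $\xi_u\neq0$, the only critical points are the nearest and the farthest points of the circle. Take $R$ strictly between their distances from $u$. Under (C1)–(C3), (3.3) and (3.4), Theorem 3.2 gives convergence to the nearest point.

All normals to $C$ and $Q$ along $\Gamma$ are vertical. The intersection is therefore nowhere transversal, and the nearest point problem has no Lagrange multipliers when $\|\xi_u\|\ne1$.

**Example 4.2 (the radius is sharp).** Let $C$ be the sphere of radius $r$ about the origin in a Hilbert space, and let $Q$ be the whole space. Then $\Gamma=C$ is $r$-prox-regular and $\phi=d$. Let $u=ae$, where $\|e\|=1$ and $0<a<r$.

Every $w\in\Gamma$ other than $-re$ satisfies $\|w-u\|<2r-d(u)$. Corollary 3.3(i) therefore covers the start $x_0=x_1=w$.

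Now start at $-re$, where equality holds. Take $\beta_n=0$, $\rho_n=2$ and any $\alpha_n<1/2$ satisfying (C1). By induction, each $x_n$ is a negative multiple of $e$ and $z_n=-re$. Hence $x_n\to-re\ne P_\Gamma u$.

**Example 4.3 (the order of the error bound is sharp).** Let $0<\epsilon\le1$. In $\mathbb R^3$, put
$$C=\{(\xi,\zeta,b):b=0\},\qquad Q=\{(\xi,\zeta,b):b\ge\chi(\xi,\zeta)\},$$
where
$$\chi(\xi,\zeta)=\max\{(\xi-\epsilon\zeta)^2,\ \xi^2-\epsilon^2\zeta^2\}.$$
Since $\chi+\epsilon^2\zeta^2$ is convex, $Q$ is $\epsilon^2$-convex. The solution set is the line $\Gamma=\{\xi=\epsilon\zeta,\ b=0\}$. Thus (H1), (H2) and (H4) hold whenever $R>d(u)$, with $K=8\epsilon^2$.

On the ball of radius $2$, the function $\chi$ has a Lipschitz constant $M$ independent of $\epsilon$. For $\|y\|\le1$, it follows that
$$d(y)^2\le b^2+\chi(\xi,\zeta)\le2|b|+(M+1)\operatorname{dist}(y,Q)\le(M+3)\phi(y).$$
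So the inequality in (H3) holds there with $\omega(t)=t^2/(M+3)$. The ratio $\omega(t)/(Kt^2)$ can be made arbitrarily large by decreasing $\epsilon$, but it does not tend to infinity as $t\downarrow0$.

Let $\Pi=\{\zeta=0\}$, and take $y\in\Pi$ with $\|y\|<1/2$. Let $q=(\xi_q,0,b_q)$ be the projection of $y$ onto the convex set $Q\cap\Pi=\{\zeta=0,\ b\ge\xi^2\}$. Then $y-q=m(2\xi_q,0,-1)$ with $0\le m<1/2$, and $b_q=\xi_q^2$ if $m>0$. For every $w=(\xi,\zeta,b)\in Q$,
$$\langle y-q,w-q\rangle\le m\big(\epsilon^2\zeta^2-(\xi-\xi_q)^2\big)\le m\|w-q\|^2.$$
Hence $q$ is also the unique nearest point to $y$ in $Q$.

Take $x_0=x_1=u=(a,0,0)$ with $0<a<1/12$, and set $\beta_n=0$. Let $\alpha_n,\rho_n$ be any parameters satisfying (C1) and (C2). The convex problem in $\Pi$ has solution set $\{0\}$. By Lemma 3.4 and Theorem 3.7, its iterates satisfy $\|x_n\|\le a$ and $x_n\to0$. By the preceding paragraph, they are also the iterates for $C$ and $Q$. However,
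$$P_\Gamma u=\frac{\epsilon a}{1+\epsilon^2}(\epsilon,1,0)\neq0.$$

With $R=1/2$ and small $\epsilon$ and $a$, conditions (3.2) and (3.4) hold as well. Therefore the requirement $\omega(t)/t^2\to\infty$ cannot be replaced by $\omega(t)\ge cKt^2$ for any constant $c$, even for semialgebraic sets with a convex intersection.
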